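# Beating ℓ₁ with a convex penalty in compressed sensing with corrupted Fourier measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

An $s$-sparse signal of length $n$ is observed through $m$ random Fourier measurements. A fixed fraction $\gamma<1/2$ of them, at random positions, is corrupted arbitrarily. We ask how many measurements the program $\min R(x)+\lambda\|f\|_1$ s.t. $Ax+f=b$ needs when the convex penalty $R$ may be chosen freely. If $R$ is invariant under permutations or under sign changes, as the $\ell_1$ norm is, then $m\ge c\gamma s^2/\ln n$ is necessary for every weight $\lambda$, even when $n$ is prime. Convexity is not the cause of this barrier. For every integer $J\ge1$ there is a convex penalty for which $m=s^{1+1/J}(\ln n)^{O(J)}$ suffices. The guarantee holds with high probability for each fixed signal, with arbitrary support and signs, provided its non-zero real and imaginary parts have magnitudes in $[2^{-n},2^n]$. The penalty is built from optimal transport potentials. We prove its existence and do not claim that it can be evaluated efficiently.

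## 0. Introduction

Let $A$ consist of $m$ random rows of the Fourier matrix, and let $b=Ax^{(0)}+f^{(0)}$. Here $x^{(0)}$ is $s$-sparse, and $f^{(0)}$ is supported on a random constant fraction of the rows. The standard decoder is

$$\min_{x,f}\ R(x)+\lambda\|f\|_1\quad\text{s.t.}\quad Ax+f=b, \tag{0.1}$$

with $R=\|\cdot\|_1$. When the signal is suitably random, Li [2] and Nguyen and Tran [3] prove recovery from $O(s\ln^2n)$ measurements.

Su [1] sought the same bound for arbitrary signals. That paper observes that Dirac combs defeat $\lambda\le1$, leaves $\lambda>1$ open, and announces that $m=O(s\ln^2 n)$ suffices once $n$ is prime. Theorem 1.2 shows that this announcement cannot hold for any weight. It also shows that no symmetric convex penalty repairs it. This leaves the following question.

**Q(0.1)** *Is there any convex $R$ for which (0.1) recovers signals with arbitrary support and signs from far fewer than $s^2$ measurements?*

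We prove that there is, and that the exponent of $s$ can be brought arbitrarily close to the optimal value $1$.

The best earlier bound we know for a convex program in this model is $\tilde O(s^2\ln n)$, due to Chen and De [4], who use an $\ell_1$-based linear program. Bandeira, Lewis and Mixon [5] used a discrete Gaussian to show that primality does not remove the square-root bottleneck for stable $\ell_1$ demixing with worst-case supports. Our lower bound uses a triangular bump in the same spirit. Optimal convex penalties have been studied in other settings. The $\ell_1$ norm is optimal for criteria based on restricted isometry [6], and convexity itself imposes a barrier in Gaussian regression [7]. In the present model, another convex penalty beats $\ell_1$ by a polynomial factor.

As in [8], recovery follows once a certain random vector is close to the subdifferential $\partial R(x^{(0)})$. To make subdifferentials large, we transport the Gaussian measure optimally onto a distribution of sparse signals. The subdifferentials of the transport potential then partition Gaussian space, so most of them are large. We combine such potentials over random blocks of coordinates, and correct the result by a duality argument. A minimax step finally removes the distribution on signals.

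Section 1 states the results, and section 2 proves theorem 1.1. Appendix A collects the supporting lemmas, and appendix B proves theorem 1.2.

*Notations.* $\|\cdot\|$ is the Euclidean norm, $z_B$ is the restriction of $z$ to $B$, and $P_F$ is the orthogonal projection onto $F$. For a symmetric convex set $Q$, $\|\cdot\|_Q$ is its gauge and $h_Q(z)=\sup_{q\in Q}\langle q,z\rangle$. We write $w$ for a standard Gaussian vector and $\Gamma$ for its law. The width of a set $T$ is $\mathbb E\sup_{z\in T}\langle w,z\rangle$. A random vector $a$ is *$L$-subgaussian* if $\mathbb Ee^{\langle a,z\rangle}\le e^{L^2\|z\|^2/2}$ for all $z$. Conditional expectation preserves this property.

## 1. Main results

Let $n\ge 3$, and let $U\in\mathbb C^{n\times n}$ satisfy $U^*U=nI$ and $|U_{tj}|\le\kappa$. The Fourier matrix $U_{tj}=e^{-2\pi itj/n}$ has $\kappa=1$.

**Definition 1.1.** $\Lambda$ is a uniformly random set of $m\le n$ rows, and $A=m^{-1/2}U(\Lambda,[n])$. The corrupted set $K$ is a uniformly random $k$-subset of $\Lambda$. The class $\Sigma_s$ consists of the $s$-sparse vectors in $\mathbb C^n$ whose non-zero real and imaginary parts have magnitudes in $[2^{-n},2^n]$.

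**Theorem 1.1.** *There is $C=C(\kappa)$ with the following property. Let $J\ge1$ be an integer, $0<\varepsilon<1$, $\gamma<1/2$, $k\le\gamma m$, and*

$$m\ \ge\ \frac{s^{1+1/J}\,(C\ln n)^{CJ}}{\varepsilon^2(1-2\gamma)^2}. \tag{1.1}$$

*Then there are a convex function $R:\mathbb C^n\to\mathbb R$ and a weight $\lambda>0$, independent of $\Lambda$ and $K$, such that for each $x^{(0)}\in\Sigma_s$ the following holds with probability at least $1-\varepsilon$.*

*For every $f^{(0)}$ supported on $K$, the pair $(x^{(0)},f^{(0)})$ is the unique solution of (0.1). More generally, if $b=Ax^{(0)}+f^{(0)}+\eta$, every solution satisfies*

$$\|\hat x-x^{(0)}\|_\infty\le\frac{4\kappa\|\eta\|_1}{(1-2\gamma)\sqrt m}. \tag{1.2}$$

**Theorem 1.2.** *Let $U$ be the Fourier matrix of any order $n$, and let $1\le s\le n/2$ and $k\ge1$.*

*(a) Let $\lambda>0$, and let $R:\mathbb C^n\to\mathbb R$ be convex and invariant either under all permutations or under all sign changes of the coordinates. Suppose that for each $x^{(0)}\in\Sigma_s$, with probability at least $1/2$, the pair $(x^{(0)},f^{(0)})$ solves (0.1) for every $f^{(0)}$ supported on $K$. Then $m\ge cs\sqrt{k/\ln n}$, where $c>0$ is absolute.*

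*(b) For $R=\|\cdot\|_1$ there is one $x^*\in\Sigma_s$ with the following property. The probability that $(x^*,f^{(0)})$ solves (0.1) for some $\lambda>0$ and some $f^{(0)}$ with $k$ non-zero entries is at most $2m/(s\sqrt k)$.*

**Remark:**

- For $k=\gamma m$, part (a) gives $m\ge c^2\gamma s^2/\ln n$. Part (b) shows that $\ell_1$ fails with probability tending to one when $m=o(\gamma s^2)$.
- For fixed $\varepsilon$ and $\gamma$, optimizing $J$ in (1.1) gives $m=s\exp(O(\sqrt{\ln s\,\ln\ln n}))\,(\ln n)^{O(1)}$. No decoder works with $m<s$. We do not know whether $s(\ln n)^{O(1)}$ is attainable by a convex penalty.
- Entries smaller than $2^{-n}$ can be moved into $\eta$. By (1.2), they cause only an exponentially small error.

## 2. Proof roadmap of theorem 1.1

Section 2.1 reduces recovery to a dual condition, and section 2.2 shows that it suffices to verify this condition on average over signals. Section 2.3 constructs the transport potential. Section 2.4 obtains the dual condition up to a subgaussian shift, and section 2.5 cancels the shift.

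Identify $\mathbb C^n$ with $\mathbb R^\nu$, where $\nu=2n$. After doubling $s$, each signal has at most $s$ non-zero real coordinates. Write $Uz(t)=\sum_ju_{tj}z_j$, where $u_t\in\mathbb C^\nu$ has entries bounded by $\kappa$. Put

$$N(z)=\frac1n\sum_t|Uz(t)|,$$

and let $\|\cdot\|_*$ and $\operatorname{dist}_*$ refer to the norm dual to $N$. Orthogonality gives

$$z=\frac1n\sum_t\operatorname{Re}\big(\overline{Uz(t)}\,u_t\big),\qquad \|z\|_\infty\le\kappa N(z),\qquad\|z\|_*\le\|Uz\|_\infty. \tag{2.0.1}$$

The middle bound also holds for the moduli of the complex coordinates.

Let $\ell=\ln\nu$. Constants $C,c$ depend only on $\kappa$, and (1.1) lets us assume that $n$ is large. We write $\alpha\lesssim\beta$ for $\alpha\le\ell^C\beta$. A quantity is *negligible* if it is at most $e^{-c\ell^2}$. Whenever we discard a negligible event, the variable being integrated has second moment $n^{O(1)}$, so the discarded expectation is negligible too.

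### 2.1 Dual certification

Let $t_1,\dots,t_m$ be independent uniform rows. Let $G_1,\dots,G_m$ be independent, each with independent standard Gaussian real and imaginary parts. Define

$$W=m^{-1/2}\sum_i\operatorname{Re}(\overline{G_i}\,u_{t_i})\in\mathbb R^\nu .$$

**Lemma 2.1.1.** *Let $R$ be finite and convex, with $\mathbb E\operatorname{dist}_*(W,\partial R(x^{(0)}))\le\rho$. Put $\lambda=\varepsilon/C_1$ for a suitable absolute constant $C_1$. If $\lambda(1-2\gamma)\sqrt m\ge4\rho$, the conclusions of theorem 1.1 hold for $x^{(0)}$.*

**Proof:** Let $h(z)=\sup\{\langle g,z\rangle:g\in\partial R(x^{(0)})\}$. Since $\mathbb EW=0$, Jensen's inequality gives $h\ge-\rho N$. On the set $\mathcal D=\{z:h(z)+2\rho N(z)\le1\}$ we therefore have $h\le1$ and $N\le1/\rho$. Because

$$\langle W,z\rangle\le h(z)+\operatorname{dist}_*(W,\partial R(x^{(0)}))\,N(z),$$

we get $\mathbb E\sup_{\mathcal D}\langle W,z\rangle\le2$.

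Let $I$ be $K$ or $\Lambda\setminus K$. Each is a uniformly random set of at most $m$ rows. Lemma A.2(c), symmetrization and the Sudakov–Fernique inequality give

$$\mathbb E\sup_{z\in\mathcal D}\Big|\sum_{t\in I}\big(|Uz(t)|-N(z)\big)\Big|\le C\sqrt m\ \mathbb E\sup_{\mathcal D}\langle W,z\rangle\le2C\sqrt m .$$

By Markov's inequality and homogeneity, with probability at least $1-\varepsilon$ the two deviations add up to at most $(\sqrt m/\lambda)(h(z)+2\rho N(z))$ for all $z$. On this event,

$$h(z)+\lambda\big(\|(Az)_{\Lambda\setminus K}\|_1-\|(Az)_K\|_1\big)\ge\big(\lambda(1-2\gamma)\sqrt m-2\rho\big)N(z).$$

Replacing $x^{(0)}$ by $x^{(0)}+z$ thus increases $R(x)+\lambda\|b-Ax\|_1$ by at least

$$\tfrac12\lambda(1-2\gamma)\sqrt m\,N(z)-2\lambda\|\eta\|_1.$$

Now use (2.0.1). ∎

### 2.2 Reduction to a random signal

For a set $X$ and a function $R:X\to\mathbb R$, define

$$\partial_XR(x)=\{g:\ R(x')\ge R(x)+\langle g,x'-x\rangle\text{ for all }x'\in X\}.$$

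**Lemma 2.2.1.** *Let $\rho\ge1$. Suppose that for every random signal $x$ with finite range $X\subset\Sigma_s$, independent of $W$, some $R:X\to\mathbb R$ satisfies $\mathbb E\operatorname{dist}_*(W,\partial_XR(x))\le\rho$. Then one finite convex function $R$ satisfies $\mathbb E\operatorname{dist}_*(W,\partial R(x))\le3\rho$ for every $x\in\Sigma_s$.*

**Proof:** Fix a finite $X$. The quantity $e_x(R)=\mathbb E\operatorname{dist}_*(W,\partial_XR(x))$ is convex in $R$. Hence the vectors in $\mathbb R^X$ that dominate $(e_x(R))_x$ for some $R$ form a convex set.

If this set missed the orthant $\{y:\max_xy_x<2\rho\}$, separation would give a probability vector $\mu$ with $\sum\mu_xy_x\ge2\rho$ on the whole set. The hypothesis, applied to $\frac34\mu+\frac14\mathrm{unif}(X)$, contradicts this. So some $R$ has $e_x(R)\le2\rho$ for all $x\in X$.

Choose such functions $R_i$ on increasing finite sets $X_i\ni0$ with dense union in $\Sigma_s$, normalized by $R_i(0)=0$. By Jensen's inequality, each $\partial_{X_i}R_i(x)$ contains a vector with $\|g\|_*\le2\rho$. The $R_i$ are therefore uniformly Lipschitz, and a subsequence converges to a Lipschitz function $R_\infty$ on $\Sigma_s$.

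If $x_i\in X_i$ and $x_i\to x$, every limit point of vectors in $\partial_{X_i}R_i(x_i)$ lies in $\partial_{\Sigma_s}R_\infty(x)$. Fatou's lemma gives $\mathbb E\operatorname{dist}_*(W,\partial_{\Sigma_s}R_\infty(x))\le2\rho$.

Finally, let $R$ be the supremum of the affine minorants of $R_\infty$ whose slopes satisfy $\|g\|_*\le M$. A point of $\partial_{\Sigma_s}R_\infty(x)$ nearest to $W$ has norm at most $2\|W\|_*+2\rho$. For large $M$, the truncation therefore costs at most $1$ in expectation, uniformly in $x$. ∎

### 2.3 The transport potential

Auxiliary convex functions may take the value $+\infty$.

**Lemma 2.3.1.** *Let $B\subset[\nu]$, and let $y$ be a bounded random vector in $\mathbb R^B$ with support $S$. There are a convex function $\varphi$, with $\varphi(y)$ integrable, and a random triple $(a,Q,F)$, jointly distributed with $y$, such that:*

1. *$a$ is $1$-subgaussian, $Q\subset\mathbb R^{B\setminus S}$ is a compact symmetric convex set of radius at most $\nu$, and $a+Q\subset\partial\varphi(y)$.*
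2. *$F$ is a subspace of $\mathbb R^{B\setminus S}$, and $\mathbb E_w\|P_Fw\|_Q\le C\ell$.*
3. *Outside a negligible event, the codimension of $F$ in $\mathbb R^B$ and $\|\mathbb E[a\mid y]\|^2$ are both at most $C(|S|+1)\ell^2$.*

**Proof:** By Brenier's theorem [9], we can realize $y=\nabla\psi(g)$, with $g$ standard Gaussian and $\psi$ convex and Lipschitz. Let $\varphi$ be the convex conjugate of $\psi$. Almost surely, $y$ is the unique maximizer of $\langle g,\cdot\rangle-\varphi$. In particular $g\in\partial\varphi(y)$, and $\varphi(y)=\langle g,y\rangle-\psi(g)$ is integrable.

The vector $y$ is also the unique maximizer over $\mathbb R^S$, so it is a function of $(S,g_S)$. Given $(S,g_S)$, the vector $g_{B\setminus S}$ therefore has the Gaussian law conditioned on the convex slice

$$V(S,g_S)=\{z\in\mathbb R^{B\setminus S}:(g_S,z)\in\partial\varphi(y)\}.$$

Integrating over $g_S$ and summing over the possible supports gives

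$$\mathbb P\big(\Gamma(V)\le\nu^{-|S|}e^{-\ell^2}\big)\le\sum_S\nu^{-|S|}e^{-\ell^2}\le e^{1-\ell^2}. \tag{2.3.1}$$

We symmetrize $V$ about a random midpoint, a standard device in convex geometry. Let $g'$ be a conditionally independent copy of $g$ given $(S,g_S)$, and set $a=(g+g')/2$. As an average of two standard Gaussian vectors, $a$ is $1$-subgaussian. Put

$$Q^\dagger=\{z:\ a_{B\setminus S}\pm z/\sqrt2\in V\}.$$

By rotation invariance of $\Gamma\otimes\Gamma$, the conditional law of $\sqrt2\,a_{B\setminus S}$ has density $\Gamma(Q^\dagger)/\Gamma(V)^2$ with respect to $\Gamma$. Thus $\Gamma(Q^\dagger)\ge e^{-\ell^2}\Gamma(V)^2$, except with probability $e^{-\ell^2}$. Together with (2.3.1), this gives $\ln(1/\Gamma(Q^\dagger))\le C(|S|+1)\ell^2$ outside a negligible event.

Lemma A.3 now supplies $F$. On the exceptional event, take $F=\{0\}$. Let $Q$ be the intersection of $Q^\dagger/\sqrt2$ with the ball of radius $\nu$.

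It remains to bound the conditional mean. By Jensen's inequality, the Gaussian barycenter $\beta$ of $V$ satisfies $e^{\|\beta\|^2}\le e^{\|\beta\|^2/2}/\Gamma(V)$. Hence

$$\|\mathbb E[a\mid S,g_S]\|^2\le\|g_S\|^2+2\ln(1/\Gamma(V)).$$

Outside a negligible event, $\|g\|_\infty\le\ell$ and the right side is at most $C(|S|+1)\ell^2$. Take the conditional expectation given $y$, and apply Markov's inequality to the exceptional part. ∎

### 2.4 Constructing a shifted certificate

From now on, $x$ is a random signal with finite range $X\subset\Sigma_s$ and support $S$.

**Theorem 2.4.1.** *Under (1.1), there are $R_1:X\to\mathbb R$ and an $\ell^{CJ}$-subgaussian vector $a(x)$ such that*

$$\mathbb E\operatorname{dist}_*\big(W+a(x),\,\partial_XR_1(x)\big)\le\ell^{CJ}\sqrt{s^{1+1/J}} .$$

Lemma 2.3.1 lets a subdifferential absorb Gaussian noise outside a small subspace. We first replace that subspace by a small set of coordinates. Put $p=s^{-1/J}$ and $L=C\ell^2$, with $C$ large.

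**Lemma 2.4.1.** *Let $0\le j\le J$ and $B\subset[\nu]$. There are a convex $\varphi$ on $\mathbb R^B$ and a random triple $(a,Q,Z)$, with $Q\subset\mathbb R^{B\setminus S}$ bounded, symmetric and convex, and $S\cap B\subset Z\subset B$, such that:*

1. *$a+Q\subset\partial\varphi(x_B)$, and $a$ is $(2L)^j$-subgaussian.*
2. *$\mathbb P_w\big(w_{B\setminus Z}\in Q+\epsilon_j[-1,1]^{B\setminus S}\big)\ge3/4$, where $\epsilon_j=\ell(2L\sqrt p)^j$.*
3. *$\mathbb E|Z|\le3^j\ell^5p^{-1}\big(\mathbb E|S\cap B|+p^{-j}\big)$.*

**Proof:** For $j=0$, take $\varphi=0$, $a=0$, $Q=\{0\}$ and $Z=S\cap B$.

For $j\ge1$, apply lemma 2.3.1 to $x_B$, obtaining $\varphi_0$ and $(a_0,Q_0,F)$. Let $B'$ contain each element of $B$ independently with probability $p$. For each value of $B'$, induction gives $\varphi'$ and $(a',Q',Z')$. Take these objects to be independent of $(a_0,Q_0,F)$ given $x$, and write $\mathbb E',\mathbb P'$ for averaging over them with $x$ fixed. Define

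$$\varphi=L(\varphi_0+p^{-1/2}\mathbb E'\varphi'),\qquad a=L(a_0+p^{-1/2}\mathbb E'a'),\qquad Q=L(Q_0+p^{-1/2}\mathbb E'Q').$$

Here vectors are extended by zero, and $\mathbb E'Q'$ is the set of means of selections from $Q'$. Property 1 follows by adding subgradient inequalities and using lemma A.5(a).

*Choice of $Z$.* Let $\theta_i=p^{-1}\mathbb P'(i\in B'\setminus Z')$, and let $Z_1=\{i\in B:\theta_i<1/2\}$. Then $Z_1\supset S\cap B$ and $|Z_1|\le2p^{-1}\mathbb E'|Z'|$.

Apply lemma A.4 to $F$ and $Z_1$ with $\delta=e^{-\ell^2}$. It gives a set $Z$ and a matrix $H$, with

$$\mathbb E|Z\setminus Z_1|\le\ell^5p^{-1}(\mathbb E|S\cap B|+1).$$

Since $\mathbb E|S\cap B'|=p\,\mathbb E|S\cap B|$, property 3 follows from the induction hypothesis.

*Absorbing the noise.* Let $w$ be standard Gaussian on $B\setminus Z$, and decompose

$$w=P_F(I-H)w+(I-P_F)(I-H)w+Hw .$$

All three terms vanish on $S$. The first has covariance at most $P_F$, so it lies in $LQ_0$ with probability at least $0.99$. The second has norm at most $\sqrt\delta\|w\|$.

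For the third, the definition of $\theta$ gives

$$Hw=p^{-1}\mathbb E'\xi,\qquad\text{where }\ \xi_i=\theta_i^{-1}(Hw)_i\,\mathbf 1_{\{i\in B'\setminus Z'\}}\ \text{ for } i\notin Z,$$

and $\xi_i=0$ for $i\in Z$. Apply lemma A.2(a) to the vectors $H^{1/2}e_i$. Outside a negligible set of $B'$, the principal submatrix of $H$ on $B'$ has norm at most $p\ell^2$. Then $\xi$ has covariance at most $4p\ell^2$ times the identity on $B'\setminus Z'$. By induction and lemma A.1(a,b),

$$\xi\in L\sqrt p\,\big(Q'+\epsilon_{j-1}[-1,1]^{B'\setminus S}\big)$$

outside a negligible event.

Each coordinate belongs to $B'$ with probability $p$. Hence, with probability at least $0.99$ over $w$, the vector $Hw$ is within negligible distance of

$$Lp^{-1/2}\mathbb E'Q'+L\sqrt p\,\epsilon_{j-1}[-1,1]^{B\setminus S}.$$

This cube has radius $\epsilon_j/2$. The other half of $\epsilon_j\ge s^{-1/2}$ absorbs the negligible errors, which proves property 2. ∎

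**Proof of theorem 2.4.1:** Take $j=J$ and $B=[\nu]$, so that $\epsilon_J\le\ell^{CJ}/\sqrt s$. Put

$$\varphi^+=\varphi+\epsilon_J\|\cdot\|_1,\qquad a^+=a+\epsilon_J\operatorname{sign}(x),\qquad Q^+=Q+\epsilon_J[-1,1]^{S^c},$$

using the real $\ell_1$ norm. Then $a^++Q^+\subset\partial\varphi^+(x)$. For $x'\in X$ this gives

$$\varphi^+(x')-\varphi^+(x)-\langle a^+,x'-x\rangle\ge h_{Q^+}(x'). \tag{2.4.1}$$

Let $T$ consist of $0$ and the vectors $\pm x'_{Z^c}/h_{Q^+}(x')$, for $x'\in X$ with $x'_{Z^c}\ne0$. Its width is at most $\mathbb E_w\|w_{Z^c}\|_{Q^+}\le C$.

The elements of $T$ are $s$-sparse, and this lets us pass from $w$ to $W$. Given the rows $t_i$, the variable $\langle W,z\rangle$ is Gaussian with variance $m^{-1}\sum_i|Uz(t_i)|^2$. By lemmas A.2(b) and A.1(b,c), $\sup_T\langle W,z\rangle\le L$ outside a negligible event. When this bound holds, (2.4.1) and $x_{Z^c}=0$ imply

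$$La^++W_{Z^c}\in\partial_X(L\varphi^+)(x).$$

On the exceptional event, use the subgradient $La^+$.

Set $R_1=L\varphi^+$ and $a(x)=L\,\mathbb E[a\mid x]$. Averaging the subgradients with $x$ and $W$ fixed bounds the required expectation by

$$\mathbb E\|W_Z\|_*+L\epsilon_J\,\mathbb E\|\operatorname{sign}x\|_*+1 .$$

By (2.0.1), $\|\operatorname{sign}x\|_*\le\kappa s$. Also $\|W_Z\|_*\le2\max_y|\langle W,y\rangle|$, where $y$ ranges over the real and imaginary parts of the vectors $(u_t)_Z$.

The set $Z$ is independent of $W$. For each such $y$, the terms $|Uy(t_i)|^2$ have mean at most $\kappa^2|Z|$ and size at most $\kappa^4|Z|^2$. Bernstein's inequality for the conditional variances, followed by the Gaussian maximal inequality, gives

$$\mathbb E\|W_Z\|_*\lesssim\mathbb E\big(\sqrt{|Z|}+|Z|/\sqrt m\big).$$

Finally, $\mathbb E|Z|\lesssim3^Js^{1+1/J}$ and $m\ge s^{1+1/J}$. ∎

### 2.5 Existence of the correction

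**Theorem 2.5.1.** *For every $1$-subgaussian vector $a(x)$, there are $R_2:X\to\mathbb R$ and $g(x)\in\partial_XR_2(x)$ such that*

$$\mathbb E\|a(x)-g(x)\|_*\le\ell^{CJ}\sqrt{s^{1+1/J}}.$$

Let $\mathcal C$ be the convex cone of maps $g:X\to\mathbb R^\nu$ that select subgradients of some function on $X$. By finite-dimensional duality, the distance from $a$ to $\mathcal C$ is the maximum of $\mathbb E\langle a,v\rangle$ over maps $v=v(x)$ satisfying

$$N(v(x))\le1\ \text{ for all }x,\qquad\mathbb E\langle g,v\rangle\le0\ \text{ for all }g\in\mathcal C. \tag{2.5.1}$$

Fix such a $v$, and note that $\|v\|_\infty\le\kappa$. We will show that $v$ is well approximated by short lists of vectors. Define

$$D(\tau)=\min_{|Y|\le e^\tau}\mathbb E\operatorname{dist}(v,Y),\qquad\Psi(d)=1+\mathbb E\|v\|+\sup_{1\le\tau\le d}\sqrt\tau\,D(\tau).$$

**Lemma 2.5.1.** *Let $1\le d\le\nu$. If $a$ is $1$-subgaussian and $\|a\|^2\le d\ell^3$ outside a negligible event, then $|\mathbb E\langle a,v\rangle|\lesssim\Psi(d)$.*

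**Proof:** This is the usual chaining argument. Choose $I$ with $2^{I-1}\le d<2^I$. Let $v_0=0$, and for $1\le i\le I$ let $v_i$ be the nearest point to $v$ in an optimal list for $D(2^{i-1})$.

The difference $v_i-v_{i-1}$ takes at most $\exp(2^i)$ values. Outside a negligible event, a union bound gives

$$|\langle a,v_i-v_{i-1}\rangle|\le C(2^{i/2}+\ell)\|v_i-v_{i-1}\|\quad\text{for all }i.$$

Take expectations and sum over the $O(\ell)$ indices. Bound $\langle a,v-v_I\rangle$ by Cauchy–Schwarz. ∎

In the next two lemmas, $1\le d\le s$, $q=d/s$ and $d\ell^6\le\tau\le\nu$. The set $B$ contains each coordinate independently with probability $q$, independently of $x$.

**Lemma 2.5.2.** *There are lists $Y_B$ with $|Y_B|\le e^\tau$ and*

$$\mathbb E\operatorname{dist}(v_B,Y_B)\lesssim\sqrt{q/\tau}\ \Psi(d).$$

**Proof:** *Rounding the signal.* Let $\delta=e^{-\ell^2}$, and let $\theta$ be uniform on $[0,1]^\nu$. Writing $\{\cdot\}$ for the fractional part, put

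$$\zeta_i=\exp\big(\delta\,\{\theta_i-\delta^{-1}\ln|x_i|\}\big)\ \text{ if }x_i\ne0,\qquad\zeta_i=e^{\delta\theta_i}\ \text{ otherwise}.$$

The conditional law of $\zeta$ does not depend on $x$. Let $y=(\zeta\circ x)_B$, where $\circ$ is the entrywise product.

For fixed $\theta$, the logarithms of the non-zero $|y_i|$ lie on grids of spacing $\delta$. By definition 1.1, each $y_i$ takes at most $Cn/\delta$ values. This is where the range of magnitudes is used.

*Applying (2.5.1).* For each $B$, apply lemma 2.3.1 to $y$, obtaining $\varphi$ and $(a,Q,F)$. Generate this triple from $y$ and an independent random seed. Choose $z\in Q$ with $\langle z,v\rangle=h_Q(v)$.

Since the law of $\zeta$ is the same for every signal, $\mathbb E[\zeta\circ(a+z)\mid x]$ is a subgradient at $x$ of the function $x'\mapsto\mathbb E_\zeta\varphi((\zeta\circ x')_B)$ on $X$. As $\|\zeta-1\|_\infty\le2\delta$, (2.5.1) gives

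$$\mathbb Eh_Q(v)\le-\mathbb E\langle a_B,v\rangle+\text{negligible},\qquad\text{where }a_B=\mathbb E[a\mid x,B].$$

By lemma A.5(a), the vector $\bar a=q^{-1/2}\mathbb E_Ba_B$ is $1$-subgaussian and satisfies $\|\bar a\|^2\le\mathbb E_B\|a_B\|^2$. Lemma 2.3.1(3) and $\mathbb E_B|S\cap B|\le d$ bound the last quantity by $Cd\ell^2$, plus a term with negligible mean. Thus lemma 2.5.1 applies to $\bar a$. Averaging over $B$ yields

$$\mathbb Eh_Q(v)\lesssim\sqrt q\,\Psi(d). \tag{2.5.2}$$

*Constructing the list.* Fix $B$, $\theta$ and the seed. Discard the signals for which $|S\cap B|>d\ell^2$ or lemma 2.3.1(3) fails. Overall this is a negligible event. The remaining signals produce at most $\exp(Cd\ell^4)$ triples. For each triple, approximate two components of $v_B$ separately.

- The component $v_B-P_Fv$ has norm at most $\kappa\sqrt\nu$ and lies in a space of dimension at most $Cd\ell^4$. A $1/\nu$-net needs at most $\exp(Cd\ell^5)$ points.
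- Let $h$ be the least number $2^i/\nu$, $i\ge0$, that is at least $h_Q(v)$. It has $O(\ell)$ possible values. The vector $P_Fv/h$ lies in $\{P_Fz:h_Q(z)\le1\}$, whose width is at most $C\ell$. By lemma A.1(d), this set has a net of mesh $C\ell/\sqrt\tau$ with at most $e^{\tau/2}$ points.

The resulting sums, together with $0$, form a list of at most $e^\tau$ vectors. By (2.5.2) and $1/\nu\le\sqrt{q/\tau}$, the mean error is as claimed. For each $B$, fix a value of $\theta$ and a seed that do no worse than the average. ∎

**Lemma 2.5.3.** $D(3\tau\ell)\lesssim\Psi(d)/\sqrt\tau+q^{-1/2}$.

**Proof:** Given $B$, partition $X$ according to the point of $Y_B$ nearest to $v(x)_B$. Let $x'$ be a conditionally independent copy of $x$ in the same class, and put $u=v(x)-v(x')$. Then $N(u)\le2$ and

$$\mathbb E\|u_B\|\lesssim\sqrt{q/\tau}\,\Psi(d).$$

Classes of probability below $e^{-\tau-\ell^2}$ have negligible total probability. Outside these classes, the law of $(B,x,x')$ has density at most $e^{\tau+\ell^2}$ with respect to the product of its marginals.

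Let $r=\lceil8(\tau+2\ell^2)/q\rceil$, and let $\sigma_r(u)$ be the Euclidean distance from $u$ to the $r$-sparse vectors. Under the product law, lemma A.5(b) shows that

$$\sigma_r(u)\le\sqrt{2/q}\,\|u_B\|$$

fails with probability at most $e^{-\tau-2\ell^2}$. It therefore fails with negligible probability under the actual law.

Lemma A.5(c) gives a fixed list $Y'$, of size at most $(4n)^{\lceil\tau\rceil}$, for which

$$\mathbb E\operatorname{dist}(u,Y')\lesssim\mathbb E\sigma_r(u)+\sqrt{r/\tau}\lesssim\Psi(d)/\sqrt\tau+q^{-1/2}.$$

Fix a set $B$ and one representative $x'$ per class that do no worse than the average. The union of the lists $v(x')+Y'$ has at most $e^{3\tau\ell}$ points. ∎

**Proof of theorem 2.5.1:** In (2.5.1), take the $\ell_1$ subgradient equal to $\operatorname{sign}x$ on $S$ and to $\operatorname{sign}v$ off $S$. This gives $\mathbb E\|v_{S^c}\|_1\le\mathbb E\|v_S\|_1\le\kappa s$. Hence $\mathbb E\|v\|^2\le2\kappa^2s$ and $\Psi(1)\lesssim\sqrt s$.

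Now let $d=s^{j/J}$ with $0\le j<J$. For arguments of $D$ up to $3d\ell^7$, use the definition of $\Psi(d)$ and the monotonicity of $D$. For larger arguments up to $s^{1/J}d$, use lemma 2.5.3. We obtain

$$\Psi(s^{1/J}d)\lesssim\Psi(d)+\sqrt{s^{1/J}d/q}=\Psi(d)+\sqrt{s^{1+1/J}} .$$

After $J$ steps, $\Psi(s)\le\ell^{CJ}\sqrt{s^{1+1/J}}$.

Lemma 2.5.2 with $q=1$, together with monotonicity, gives $\Psi(\nu)\lesssim\Psi(s)$. Every $1$-subgaussian vector has $\|a\|^2\le\nu\ell^2$ outside a negligible event. Lemma 2.5.1 with $d=\nu$ therefore bounds $\mathbb E\langle a,v\rangle$ as required. ∎

**Proof of theorem 1.1:** For a random signal with finite range, take $R_1$ and $a$ from theorem 2.4.1. Apply theorem 2.5.1 to a normalized multiple of $-a$, and scale back. After enlarging $C$,

$$\mathbb E\operatorname{dist}_*\big(W,\partial_X(R_1+R_2)(x)\big)\le\ell^{CJ}\sqrt{s^{1+1/J}} .$$

Lemma 2.2.1 gives a single convex $R$ that satisfies this bound, up to a factor $3$, at every signal in $\Sigma_s$. Condition (1.1) then allows us to apply lemma 2.1.1. ∎

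## Appendix A. Preliminary lemmas

**Lemma A.1 (standard Gaussian inequalities).** *Let $Q$ be symmetric and convex, and let $\xi$ be a centered Gaussian vector.*

*(a) (Anderson [10]) Decreasing the covariance of $\xi$ cannot decrease $\mathbb P(\xi\in Q)$ or increase $\mathbb E\|\xi\|_Q$.*

*(b) ([10]) If $\mathbb P(\xi\in Q)\ge3/4$, then $\mathbb E\|\xi\|_Q\le C$ and $\mathbb P(\|\xi\|_Q>u)\le2e^{-cu^2}$.*

*(c) (Sudakov–Fernique [10]) Decreasing all increment variances of a centered Gaussian process cannot increase its expected supremum.*

*(d) (Sudakov [10]) For $\tau>0$, a set of width $\omega$ has a net of mesh $C\omega/\sqrt\tau$ with at most $e^\tau$ points.*

*(e) (Talagrand [11]) $\mathbb E\operatorname{dist}(w,Q)^2\le2\ln(1/\Gamma(Q))$.*

*(f) (Pisier [12]) For any seminorm on a space of dimension at most $\nu$, the projection $\pi\mapsto\sum_iw_i\,\mathbb E[w_i\pi(w)]$ has norm at most $C\ln(2\nu)$ on the corresponding vector-valued $L^2(\Gamma)$.*

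**Lemma A.2 (standard sampling inequalities).**

*(a) (Matrix Chernoff [13]) Suppose $z_i\in\mathbb R^\nu$ satisfy $\sum z_iz_i^T\preceq I$ and $\|z_i\|^2\le p$. If each term is kept independently with probability $p$, the norm of the resulting sum exceeds $up$ with probability at most $\nu(e/u)^u$, for $u\ge e$.*

*(b) ([14], theorem 12.31) If $m\ge C\kappa^2s\ln^4n$, then with probability at least $1-n^{-\ln^3n}$, every $2s$-sparse $z$ satisfies $m^{-1}\sum_i|Uz(t_i)|^2\le4\|z\|^2$.*

*(c) (Hoeffding; vector form in [15]) The expectation of a convex function of a sample sum is no larger without replacement than with replacement.*

**Lemma A.3.** *If $Q$ is closed, symmetric and convex, with $\Gamma(Q)\ge e^{-d}$, some subspace $F$ of codimension at most $8d$ satisfies $\mathbb E\|P_Fw\|_Q\le C\ell$.*

**Proof:** We use a standard $K$-convexity argument, in the manner of [12]. Let $\pi(w)$ be the nearest point of $Q$, and let $M=\mathbb E[\pi(w)w^T]$. Lemma A.1(f) gives $\mathbb E\|Mw\|_Q\le C\ell$. Bessel's inequality and lemma A.1(e) give $\|I-M\|_{HS}^2\le2d$.

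Hence at most $8d$ singular values of $M$ are below $1/2$. Let $F$ be spanned by the other left singular vectors. Then $P_F\preceq4MM^T$, and lemma A.1(a) applies. ∎

**Lemma A.4.** *Let $F\subset\mathbb R^B$ have codimension $d$, let $Z_1\subset B$, and let $0<p,\delta\le1$. There are a set $Z\supset Z_1$, with $|Z\setminus Z_1|\le dp^{-1}\ln(1+1/\delta)$, and a matrix $0\preceq H\preceq I$ on $\mathbb R^{B\setminus Z}$, such that $H_{ii}\le p$ and*

$$\operatorname{dist}((I-H)z,F)\le\sqrt\delta\,\|z\|\qquad(z\in\mathbb R^{B\setminus Z}).$$

**Proof:** Take a matrix whose columns form an orthonormal basis of $F^\perp$, and let $V$ be the result of deleting the rows in $Z$. Put $G=\delta I+V^TV$ and $H=VG^{-1}V^T$.

Start with $Z=Z_1$, and add an index $i$ whenever $H_{ii}>p$. Each addition multiplies $\det G$ by $1-H_{ii}\le e^{-p}$. Since $\delta^d\le\det G\le(1+\delta)^d$, the size bound follows. The distance in question equals

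$$\|V^T(I-H)z\|=\|\delta G^{-1}V^Tz\|\le\sqrt\delta\,\|z\|.\qquad∎$$

**Lemma A.5.** *Let $B$ contain each coordinate independently with probability $q$.*

*(a) Suppose that, for each value of $B$, the vector $a_B$ is $L$-subgaussian and supported on $B$. Then $\mathbb E_Ba_B$ is $L\sqrt q$-subgaussian, and $\|\mathbb E_Ba_B\|^2\le q\,\mathbb E_B\|a_B\|^2$.*

*(b) For fixed $u$, $\mathbb P\big(\|u_B\|^2<q\,\sigma_r(u)^2/2\big)\le e^{-qr/8}$.*

*(c) For each integer $j\ge1$ there is a list $Y'$ of at most $(4n)^j$ vectors such that $\operatorname{dist}(u,Y')\le\sigma_r(u)+C\sqrt{r\ell/j}$ for all $r$ and all $u$ with $N(u)\le2$.*

**Proof:** (a) The variable $\langle a_B,z\rangle$ has subgaussian parameter at most $L\|z_B\|$, and $\mathbb E_B\|z_B\|^2=q\|z\|^2$. Use the triangle inequality for subgaussian parameters for the first claim, and Cauchy–Schwarz for the second.

(b) Assume $\sigma_r(u)>0$, and let $\beta$ be the $r$th largest magnitude in $u$. The sum $\sum_{i\in B}\min(u_i^2,\beta^2)$ has terms at most $\beta^2$ and mean $q(r\beta^2+\sigma_r(u)^2)$. Apply Chernoff's bound.

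(c) We use Maurey's empirical method. By (2.0.1), $u$ lies in the convex hull of the $4n$ vectors $\pm3\operatorname{Re}u_t$ and $\pm3\operatorname{Im}u_t$. By Hoeffding's inequality, some average of $j$ of them is within $\beta=C\sqrt{\ell/j}$ of $u$ in every coordinate. Soft-thresholding this average at level $\beta$ leaves an error of at most $\min(|u_i|,2\beta)$ in coordinate $i$. Let $Y'$ consist of all the thresholded averages. ∎

## Appendix B. Proof of theorem 1.2

We return to complex coordinates. Let $r=\lceil s/2\rceil$, and define $x^*_j=(r-|j|)_+$ on $\mathbb Z/n\mathbb Z$. Then $x^*\in\Sigma_s$ and $\|x^*\|_1=r^2$. Its Fourier transform is $|\sum_{j=0}^{r-1}e^{-2\pi itj/n}|^2$, which has mean $r$. Consequently,

$$\mathbb E\|Ax^*\|_1=r\sqrt m . \tag{B.1}$$

The same holds for translates of $x^*$ multiplied by $\pm1$ or $\pm i$.

If $(x,f)$ solves (0.1), the optimality conditions provide $h$ with

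$$\|h\|_\infty\le1,\qquad h=f/|f|\ \text{on }\operatorname{supp}f,\qquad g=\lambda A^*h\in\partial R(x). \tag{B.2}$$

We also use $AA^*=(n/m)I$.

**Part (b).** Here $\|g\|_\infty\le1$, so $n\ge\|g\|^2\ge\lambda^2nk/m$. Therefore

$$r^2=\operatorname{Re}\langle g,x^*\rangle\le\lambda\|Ax^*\|_1\le\sqrt{m/k}\,\|Ax^*\|_1 .$$

By (B.1) and Markov's inequality, this has probability at most $m/(r\sqrt k)$.

**Part (a).** Choose $(\Lambda,K)$ for which recovery of $x=0$ succeeds. By Hoeffding's inequality, some $f\in\{\pm1\}^K$ has $\|A^*f\|_\infty\le C\sqrt{k\ln n/m}$. For this $f$, (B.2) gives $g\in\partial R(0)$ with

$$\lambda nk/m=\operatorname{Re}\langle g,A^*f\rangle\le C\|g\|_1\sqrt{k\ln n/m}.$$

Thus, for $\omega=1$ or $\omega=i$, the real vector $y=\operatorname{Re}(\omega\bar g)$ satisfies

$$\alpha:=\|y\|_1/n\ge c\lambda\sqrt{k/(m\ln n)}. \tag{B.3}$$

Let $x$ be a translate of $\pm\omega x^*$. By (B.1), $\|Ax\|_1\le3r\sqrt m$ with probability at least $2/3$. So this bound holds on some draw for which $(x,0)$ is optimal. Comparing with the feasible pair $(0,Ax)$ gives

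$$R(x)-R(0)\le3\lambda r\sqrt m. \tag{B.4}$$

Suppose $R$ is invariant under sign changes. The subgradient inequality gives $R(x)-R(0)\ge\sum_j|y_j||x_j|$. The average of the right side over all translates is $\alpha r^2$.

Suppose instead that $R$ is invariant under permutations. Take the mean of the $s$ largest entries of $y$ and the mean of the $s$ largest entries of $-y$, and let $M$ be the larger. Permuting $x^*$ to align with these entries shows that

$$R(\pm\omega x^*)-R(0)\ge Mr^2$$

for one choice of sign. Since $s\le n/2$, the entries of $y$ outside its top $s$ and bottom $s$ lie in $[-M,M]$. Each of the two extreme groups has absolute sum at most $3sM$. Hence $M\ge\alpha/3$.

In both cases (B.4) yields $\alpha r\le9\lambda\sqrt m$. Combining this with (B.3) gives $m\ge cs\sqrt{k/\ln n}$. ∎
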